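\documentclass[10pt, conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assume}{Assumption}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{A Short Convergence Proof for Feature Reconstruction Aided Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning with semantic feature reconstruction (FedSFR) combines sparsified client updates with extra gradient steps at the server. Huh, Kim, and Choi stated an explicit $\mathcal{O}(1/\sqrt{T})$ convergence bound for it. We give a short, self-contained proof that consists of one change of variables, one expanded square, and three mean-square estimates. It produces every term of the stated bound up to an explicit factor. If error memories are never reset, the stated constants follow exactly whenever the ratio of the first learning rate to the last is at most the number of local iterations. The same argument covers resets, under a further condition. Some conditions are unavoidable, because the statement is false in its printed generality. One example violates its constants, and a second violates its rate in the only case that our theorem excludes.
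\end{abstract}

\section{Introduction}
Image semantic communication relies on a learned encoder and decoder, which must be retrained as the users' data change. Federated learning (FL) \cite{mcmahan} does this without collecting the data, but it loads the uplink heavily. Top-$S$ sparsification with error feedback \cite{stich,karimireddy} reduces the load. FedSFR, due to Huh, Kim, and Choi \cite{huh}, goes further. Clients with weak channels send only encoder outputs, on which the parameter server (PS) runs feature reconstruction (FR) steps after each aggregation.

The main theorem of \cite{huh} bounds the average squared gradient norm by an explicit expression of order $1/\sqrt{T}$. Its proof is omitted there. The extension \cite{huhjournal} reports a convergence analysis for a vector-quantized version. We have not examined that analysis, and our statements about the theorem refer to \cite{huh} only.

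The established way to analyze error feedback is to subtract the memory from the iterate \cite{stich,karimireddy}, an instance of perturbed iterate analysis \cite{mania}. Basu \emph{et al.} \cite{basu} added local iterations. Li and Li \cite{lili}, whose work is the closest to ours, handled partial participation by rescaling the subtracted memory. Their algorithm has neither an FR step nor memory resets. We borrow this change of variables, and the constants of \cite{huh} suggest that its authors had the same one in mind. The simplification lies in what follows it. Our contributions are the following:
\begin{itemize}
\item We avoid splitting the descent term into cross terms, since one expanded square separates all the errors at once. The FR step and the client drift are bounded together as a single average. The memory bound is a one-line induction, with no geometric series or tuned parameter. No lemma of \cite{huh} is assumed.
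\item We obtain the bound of \cite{huh} term by term, both with and without the reset of error memories.
\item We show that the printed statement cannot be proved as it stands. Its constants fail when the learning rate decays too much. With resets, its rate fails at the admitted endpoint $\epsilon=1$ of its compensation assumption. We prove the rate in every other case.
\end{itemize}

\section{System Model}
This section recalls the part of FedSFR that the theorem depends on. We write $\w_t$, $\eta_t$, $\gamma_t$, $\beta$, and $G$ for the quantities $\w^{(t)}$, $\eta_c^{(t)}$, $\eta_s^{(t)}$, $\beta_c$, and $G_{k,max}$ of \cite{huh}.

\subsection{Federated Learning}
The objective is $F=\sum_{k=1}^K p_kF_k$ on $\mathbb{R}^N$, where $p_k\ge0$ and $\sum_kp_k=1$. In round $t\in\{0,\dots,T-1\}$, disjoint client sets $\mathcal{A}_m^t$ and $\mathcal{A}_o^t$ of sizes $K_m$ and $K_o$ are drawn uniformly, independently of the past and of the clients' mini-batches. Put $r=K/K_m$.

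Client $k$ starts at $\w_k^{t,0}=\w_t$ and takes $E_c$ steps with stochastic gradients $\bxi_k^{t,e}$:
\begin{equation*}
\w_k^{t,e+1}=\w_k^{t,e}-\eta_t\bxi_k^{t,e},\qquad
\bD_k^t=\eta_t\sum_{e=0}^{E_c-1}\bxi_k^{t,e}.
\end{equation*}
For the analysis, these vectors are defined for all clients, selected or not. Error memories start at $\vm_k^0=\mathbf{0}$. Each $k\in\mathcal{A}_m^t$ sends $\vg_k^t$ and stores the remainder:
\begin{equation}\label{eq:memory}
\vg_k^t=\mathsf{Sparse}(\vm_k^t+\bD_k^t),\quad
\vm_k^{t+1}=\vm_k^t+\bD_k^t-\vg_k^t.
\end{equation}
Here $\mathsf{Sparse}$ keeps the fraction $\delta=S/N\in(0,1]$ of entries that are largest in magnitude, either overall or in each layer. Hence $\|\vx-\mathsf{Sparse}(\vx)\|_2\le q\|\vx\|_2$ with $q=\sqrt{1-\delta}$.

\subsection{Semantic Feature Reconstruction}
After aggregating, the PS takes $E_s$ steps with stochastic gradients $\bxi_s^{t,e}$ of the FR loss, computed from the features sent by $\mathcal{A}_o^t$. Thus
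\begin{equation}\label{eq:global}
\w_{t+1}=\w_t-r\sum_{k\in\mathcal{A}_m^t}p_k\vg_k^t-\vb_{t+1},
\end{equation}
where $\vb_{t+1}=\gamma_t\sum_{e=0}^{E_s-1}\bxi_s^{t,e}$ and $\vb_0=\mathbf{0}$.

The algorithm description in \cite{huh} resets the memories of $\mathcal{A}_o^t$, while its convergence section does not mention the reset. We treat both readings together. Set $\vm_k^{t+1}=\mathbf{0}$ for $k\in\mathcal{R}^t$, where
\begin{equation*}
(\mathcal{R}^t,\lambda)=
\begin{cases}
(\emptyset,\,0)&\text{without reset},\\
(\mathcal{A}_o^t,\,K_o/K_m)&\text{with reset}.
\end{cases}
\end{equation*}
The memories of clients outside $\mathcal{A}_m^t\cup\mathcal{R}^t$ are unchanged. A given client lies in $\mathcal{A}_m^t$ with probability $1/r$ and in $\mathcal{R}^t$ with probability $\lambda/r$.

\section{Convergence Analysis}
In this section, we state the assumptions of \cite{huh}, prove two brief lemmas, and derive the bound. Let $\va_t=\sum_kp_k\vm_k^t$, and let $\nn{\vx}=(\E\|\vx\|_2^2)^{1/2}$ be the root-mean-square norm of a random vector.

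\begin{assume}\label{as:comp}
There is $0<\epsilon\le1$ such that, for all $t$, $\|\va_t-\vb_t\|_2^2\le\epsilon(\|\va_t\|_2^2+\|\vb_t\|_2^2)$.
\end{assume}
\begin{assume}\label{as:smooth}
Every $\nabla F_k$ is $\beta$-Lipschitz, and $F\ge F(\w^*)$.
\end{assume}
\begin{assume}\label{as:unbiased}
Conditionally on all preceding steps, $\bxi_k^{t,e}$ has mean $\nabla F_k(\w_k^{t,e})$.
\end{assume}
\begin{assume}\label{as:bounded}
$\nn{\bxi_k^{t,e}}\le G$ and $\nn{\bxi_s^{t,e}}\le G_s$ for all $k,t,e$.
\end{assume}

The learning rates are $\eta_t=\alpha(t)/\sqrt{T}$ and $\gamma_t=\alpha(t)/T^{3/4}$, with $\alpha$ positive and non-increasing. Put
\begin{equation*}
\rho=\frac{\alpha(0)}{\alpha(T)},\quad h_t=E_c\eta_t,\quad U=h_0G,\quad V=\gamma_0E_sG_s.
\end{equation*}
The triangle inequality gives $\nn{\bD_k^t}\le h_tG\le U$ and $\nn{\vb_t}\le V$.

\begin{lemma}\label{lm:memory}
For all $k$ and $t$, both $\nn{\vm_k^t}^2$ and $\nn{\va_t}^2$ are at most $\omega U^2$, where
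\begin{equation*}
\omega=\Big(\frac{q}{\sqrt{1+\lambda}-q}\Big)^2\le\frac{4(1-\delta)}{\delta^2}.
\end{equation*}
\end{lemma}
\begin{proof}
The number $M=\sqrt{\omega}\,U$ satisfies $q(M+U)=\sqrt{1+\lambda}\,M$. A memory is either sparsified, reset, or kept, and the choice is independent of $(\vm_k^t,\bD_k^t)$. So $\nn{\vm_k^t}\le M$ implies
\begin{equation*}
\nn{\vm_k^{t+1}}^2\le\frac{q^2}{r}(M+U)^2+\Big(1-\frac{1+\lambda}{r}\Big)M^2=M^2.
\end{equation*}
Averaging over $k$ gives the bound for $\va_t$. The bound on $\omega$ follows from $1-q=\delta/(1+q)\ge\delta/2$.
\end{proof}

The next lemma matters only when there are resets.

\begin{lemma}\label{lm:reset}
Let $c=1-\epsilon$, and suppose that $\lambda=0$ or $c>0$. Then $\nn{\vb_t-\lambda\va_t}\le\mu V$, where $\mu=1$ if $\lambda=0$, and otherwise
\begin{equation*}
\mu=\big(\lambda\sqrt{1-c^2}+|\lambda-c|\big)/c.
\end{equation*}
\end{lemma}
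\begin{proof}
Let $\lambda>0$. \textbf{Assumption \ref{as:comp}} says that $2\va_t^{\mathsf T}\vb_t\ge c(\|\va_t\|_2^2+\|\vb_t\|_2^2)$, whence $\|\vb_t-c\va_t\|_2^2\le(1-c^2)\|\vb_t\|_2^2$. Now use $c(\vb_t-\lambda\va_t)=\lambda(\vb_t-c\va_t)+(c-\lambda)\vb_t$.
\end{proof}

Let $D=\E[F(\w_0)]-F(\w^*)$, which we may take to be finite. The inequality stated in \cite[Theorem 1]{huh} is $\Lambda\le\mathrm{R}$, where
\begin{align*}
\Lambda&=\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\w_t)\|_2^2,\\
\mathrm{R}&=\frac1{\sqrt T}\Big(\frac{2D}{\alpha(T)}+\mathrm{A}_1+\mathrm{A}_2+\frac{\mathrm{B}_1+\mathrm{B}_2}{\sqrt T}+\frac{\mathrm{C}}{T}\Big),
\end{align*}
and its constants $\mathrm{A}=\mathrm{A}_1+\mathrm{A}_2$, $\mathrm{B}=\mathrm{B}_1+\mathrm{B}_2$, and $\mathrm{C}$ are
\begin{align*}
\mathrm{A}_1&=2\alpha(0)\beta rE_c^2G^2,\qquad \mathrm{A}_2=\rho^2E_s^2G_s^2/E_c,\\
\mathrm{B}_1&=\alpha(0)^2\beta^2\Big\{\big((r-1)^2+\epsilon\big)\frac{16(1-\delta)}{\delta^2}+\frac23\Big\}E_c^3G^2,\\
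\mathrm{B}_2&=2\rho\alpha(0)\beta E_s^2G_s^2,\qquad \mathrm{C}=4\alpha(0)^2\epsilon\beta^2E_cE_s^2G_s^2.
\end{align*}

\begin{thm}\label{thm:main}
Let \emph{\textbf{Assumptions \ref{as:comp}--\ref{as:bounded}}} hold, with $\lambda=0$ or $\epsilon<1$, and put $\theta=\rho(1+\lambda\omega)/E_c$. For every $T\ge1$,
\begin{equation}\label{eq:main}
\begin{split}
\sqrt{T}\,\Lambda\le{}&\frac{2D}{E_c\alpha(T)}+\theta\mathrm{A}_1+\mu^2\mathrm{A}_2\\
&+\frac{\mathrm{B}_2}{E_c\sqrt T}+\frac{\rho}{2E_c}\Big(\frac{\mathrm{B}_1}{\sqrt T}+\frac{\mathrm{C}}{T}\Big).
\end{split}
\end{equation}
In particular, $\Lambda\le\max\{1,\theta,\mu^2\}\,\mathrm{R}$. Hence $\Lambda=\mathcal{O}(1/\sqrt T)$ when $\alpha$ stays between two positive constants, and $\Lambda\le\mathrm{R}$ when $\theta\le1$ and $\mu\le1$.
\end{thm}

\begin{proof}
\emph{Change of variables.} Let $\vz_t=\w_t+\vb_t-r\va_t$, so that $\vz_0=\w_0$. When we substitute \eqref{eq:memory} and \eqref{eq:global}, the sparsified vectors cancel. This leaves $\vz_{t+1}=\vz_t-\vu_t$ with
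\begin{equation*}
\vu_t=\vb_t+r\sum_{k\in\mathcal{A}_m^t}p_k\bD_k^t-r\sum_{k\in\mathcal{R}^t}p_k\vm_k^t.
\end{equation*}

\emph{One square.} Let $\E_t$ denote expectation given the history before round $t$, which determines $\w_t$, $\vz_t$, $\vb_t$, and all $\vm_k^t$. Put $\vx=\nabla F(\vz_t)$, $\vy=\nabla F(\w_t)$, $\vv=\E_t[\vu_t]/h_t$, and $\Phi_t=\E[F(\vz_t)]-F(\w^*)\ge0$. Smoothness gives
\begin{equation*}
2h_t\E[\vx^{\mathsf T}\vv]\le2(\Phi_t-\Phi_{t+1})+\beta\nn{\vu_t}^2,
\end{equation*}
and expanding $\|\vx+\vv-\vy\|_2^2\ge0$ gives
\begin{equation*}
\|\vy\|_2^2\le2\vx^{\mathsf T}\vv+\|\vx-\vy\|_2^2+\|\vv-\vy\|_2^2.
\end{equation*}
Since $\|\vx-\vy\|_2\le\beta\|\vz_t-\w_t\|_2$, we obtain
\begin{equation}\label{eq:step}
\begin{split}
h_t\nn{\vy}^2\le{}&2(\Phi_t-\Phi_{t+1})+\beta\nn{\vu_t}^2\\
&+h_t\beta^2\nn{\vz_t-\w_t}^2+h_t\nn{\vv-\vy}^2.
\end{split}
\end{equation}

\emph{Three estimates.} First, $\vu_t-\vb_t=r\sum_kp_k\mathbf{s}_k$, where $\mathbf{s}_k$ is $\bD_k^t$, $-\vm_k^t$, or $\mathbf{0}$ according to the role of client $k$. By \textbf{Lemma \ref{lm:memory}}, $\nn{\mathbf{s}_k}^2\le(h_t^2G^2+\lambda\omega U^2)/r$, so
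\begin{equation}\label{eq:e1}
\nn{\vu_t}^2\le2V^2+2r(h_t^2G^2+\lambda\omega U^2).
\end{equation}
Second, $\w_t-\vz_t=(r-1)\va_t+(\va_t-\vb_t)$. Thus \textbf{Assumption \ref{as:comp}} and \textbf{Lemma \ref{lm:memory}} give
\begin{equation}\label{eq:e2}
\nn{\vz_t-\w_t}^2\le2\big((r-1)^2+\epsilon\big)\omega U^2+2\epsilon V^2.
\end{equation}
Third, local step $e=0$ has no drift, and we let the FR term take its place. By the selection probabilities and \textbf{Assumption \ref{as:unbiased}}, $\vv-\vy$ is the average of the $E_c$ vectors
\begin{align*}
\mathbf{d}_0&=(\vb_t-\lambda\va_t)/\eta_t,\\
\mathbf{d}_e&=\sum_kp_k\E_t\big[\nabla F_k(\w_k^{t,e})-\nabla F_k(\w_t)\big],\quad1\le e<E_c.
\end{align*}
Here $\nn{\mathbf{d}_0}\le\mu V/\eta_t$ by \textbf{Lemma \ref{lm:reset}}, and $\nn{\mathbf{d}_e}\le\beta e\eta_tG$ by \textbf{Assumptions \ref{as:smooth}} and \textbf{\ref{as:bounded}}. Convexity of the square and $\sum_{e<E_c}e^2\le E_c^3/3$ give
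\begin{equation}\label{eq:e3}
\nn{\vv-\vy}^2\le\frac{\mu^2V^2}{E_c\eta_t^2}+\frac{\beta^2U^2}{3}.
\end{equation}

\emph{Summation.} Insert \eqref{eq:e1}--\eqref{eq:e3} into \eqref{eq:step}, sum over $t<T$, and divide by $Th_T$. Since $h_T\le h_t\le h_0=\rho h_T$ and $h_t/\eta_t^2\le h_T/\eta_T^2$,
\begin{align*}
\Lambda\le{}&\frac{2D}{Th_T}+\frac{2\beta r(1+\lambda\omega)U^2}{h_T}+\frac{\mu^2V^2}{E_c\eta_T^2}+\frac{2\beta V^2}{h_T}\\
&+\rho\beta^2\Big\{2\big((r-1)^2+\epsilon\big)\omega+\frac13\Big\}U^2+2\rho\beta^2\epsilon V^2.
\end{align*}
Now $U^2=\alpha(0)^2E_c^2G^2/T$, $V^2=\alpha(0)^2E_s^2G_s^2/T^{3/2}$, and $h_T=E_c\alpha(T)/\sqrt T$. After multiplication by $\sqrt T$, these six terms are those of \eqref{eq:main} in the same order, with $\omega\le4(1-\delta)/\delta^2$ used in the fifth.
\end{proof}

Without reset, \textbf{Theorem \ref{thm:main}} gives the printed inequality whenever $\rho\le E_c$. This includes every constant schedule, with no restriction on $T$, $\epsilon$, $\delta$, or the size of the learning rates. It even holds for all $\rho$ if $D$ is replaced by $\max_{t<T}\Phi_t$. To see this, divide \eqref{eq:step} by $h_t$ before summing, and use $\sum_{t<T}(\Phi_t-\Phi_{t+1})/h_t\le\max_{t<T}\Phi_t/h_T$.

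With reset, $\mu\le1$ is equivalent to $\lambda(1+\sqrt{1-c^2})\le2c$, which for $K_o=K_m$ reads $\epsilon\le1/5$. The CIFAR-10 setting of \cite{huh} has $K_o=K_m$, $\delta=0.4$, and $E_c=150$ (three epochs of $50$ mini-batches). There $1+\lambda\omega<2.5$, so the printed constants are valid if the assumptions hold with $\epsilon\le1/5$ and $\rho\le60$.

\section{Counterexamples}
In this section, we show that $\Lambda\le\mathrm{R}$ does not follow from \textbf{Assumptions \ref{as:comp}--\ref{as:bounded}} alone. These examples are not used in the proof above. Both have $K=2$, $K_m=K_o=1$, $p_1=p_2=1/2$, $E_c=1$, $\beta=1$, and a constant FR loss, so that $G_s=0$. Each round thus subtracts the selected client's vector $\vg_k^t$ from the model. Rare large noise is a known device in lower bounds for stochastic gradient descent \cite{fatkhullin}. The harm done by discarding compression errors is also known in other settings \cite{karimireddy,moayedikia}.

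\textbf{Decaying Learning Rate.}\quad
Let $N=S=1$, $F_1=F_2=1-\cos w$, and $w_0=0$. The stochastic gradient is $\sin w+\zeta$, where $\zeta$ equals each of $\pm\pi\sqrt T$ with probability $1/(2T)$ and is $0$ otherwise. Then $G^2=1+\pi^2$ and $D=0$. All memories vanish, so \textbf{Assumption \ref{as:comp}} holds for every $\epsilon$, with or without reset. Fix $\rho\ge4$ and let $T$ be a large multiple of $4$. Take $\alpha(t)=1$ for $t<T/2$ and $\alpha(t)=1/\rho$ afterwards. Then $\sqrt T\,\mathrm{R}\to4(1+\pi^2)$ as $T\to\infty$.

Consider the event that the selected client's noise is nonzero in exactly two rounds, one in $[0,T/2)$ and one in $[T/2,3T/4)$. Its probability is $\frac18(1-1/T)^{T-2}\ge1/(8\mathrm{e})$. On this event, the first jump moves $w$ from $0$ to the stationary point $\pm\pi$. The second moves it to $\pi-\pi/\rho$, up to sign and period. At least $T/4-1$ noiseless steps with rate $\eta=1/(\rho\sqrt T)$ follow.

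While $w\ge\pi/4$, each of these steps lowers $w$ by an amount between $\eta\sin(\pi/\rho)$ and $\eta$. Since $T\eta\to\infty$, the iterates cross $[\pi/4,3\pi/4]$ before round $T$ when $T$ is large. They spend at least $\lfloor\pi/(2\eta)\rfloor\ge1/\eta$ rounds there, each with $\sin^2w\ge1/2$. Therefore, for large $T$,
\begin{equation*}
\Lambda\ge\frac1T\cdot\frac1{8\mathrm{e}}\cdot\frac1{2\eta}=\frac{\rho}{16\mathrm{e}\sqrt T}>\frac{\rho}{1900}\,\mathrm{R}.
\end{equation*}
The printed inequality thus fails for $\rho=1900$. By continuity it also fails for nearby strictly decreasing schedules. Here $\theta=\rho$, so the linear dependence of $\theta$ on $\rho$ in \textbf{Theorem \ref{thm:main}} cannot be improved.

\textbf{Reset with $\epsilon=1$.}\quad
Let $N=2$, $S=1$, and $F_{1,2}(x,y)=\pm x+1-\cos y$, with exact gradients and $\w_0=(0,1)$. Then $F=1-\cos y$ and $G^2=2$. \textbf{Assumption \ref{as:comp}} holds with $\epsilon=1$ because $\vb_t=\mathbf{0}$. Let $\alpha$ take values in $[1/2,1]$, so that $\mathrm{R}=\mathcal{O}(1/\sqrt T)$.

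Put $L=\lceil\log_2T\rceil+2$, and take $T$ so large that $L\le\sqrt T/2$. With probability at least $1-T2^{1-L}\ge1/2$, no client belongs to $\mathcal{A}_m^t$ in $L$ consecutive rounds. Assume this event. A client outside $\mathcal{A}_m^t$ is reset, so each entry of the vector being sparsified is accumulated over at most $L$ consecutive rounds.

The first entry is a sum of terms of one sign, so its magnitude is at least $1/(2\sqrt T)$. The second entry is $\tau\sin y$ with $0<\tau\le L/\sqrt T$, because $y$ does not move while that entry accumulates. If $0<y\le1$, the second entry can therefore be sent only when $y\ge\sin y\ge1/(2L)$. Sending it replaces $y$ by $y-\tau\sin y\in[y/2,y]$. By induction, $1/(4L)\le y\le1$ in every round, and
\begin{equation*}
\Lambda\ge\frac12\sin^2\frac1{4L}=\Omega\Big(\frac1{\log^2T}\Big).
\end{equation*}
The rate $\mathcal{O}(1/\sqrt T)$ thus fails on this fixed problem, and the hypothesis ``$\lambda=0$ or $\epsilon<1$'' cannot be removed.

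\section{Conclusion}
We derived the FedSFR convergence bound from a single descent inequality and three mean-square estimates. The $\mathcal{O}(1/\sqrt T)$ rate holds except when memories are reset and $\epsilon=1$, where it can fail. The constants of \cite{huh} hold when $\theta\le1$ and $\mu\le1$, and in general up to the factor $\max\{1,\theta,\mu^2\}$. The counterexamples rule out the unrestricted statement, but they do not show that our two thresholds are exact. In particular, we do not know whether the factor $1+\lambda\omega$ in $\theta$ is needed.

\begin{thebibliography}{10}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{stich} S. U. Stich, J.-B. Cordonnier, and M. Jaggi, ``Sparsified SGD with memory,'' in \emph{Proc. NeurIPS}, 2018.
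\bibitem{karimireddy} S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, ``Error feedback fixes SignSGD and other gradient compression schemes,'' in \emph{Proc. ICML}, 2019.
\bibitem{huh} Y. Huh, B. Kim, and W. Choi, ``Feature reconstruction aided federated learning for image semantic communication,'' arXiv:2508.02048, 2025.
\bibitem{huhjournal} Y. Huh, B. Kim, and W. Choi, ``Federated learning enhanced by feature reconstruction for semantic communication module updates of agents,'' arXiv:2508.03248, 2025.
\bibitem{mania} H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan, ``Perturbed iterate analysis for asynchronous stochastic optimization,'' \emph{SIAM J. Optim.}, vol. 27, no. 4, 2017.
\bibitem{basu} D. Basu, D. Data, C. Karakus, and S. Diggavi, ``Qsparse-local-SGD: Distributed SGD with quantization, sparsification, and local computations,'' in \emph{Proc. NeurIPS}, 2019.
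\bibitem{lili} X. Li and P. Li, ``Analysis of error feedback in federated non-convex optimization with biased compression,'' arXiv:2211.14292, 2022.
\bibitem{fatkhullin} I. Fatkhullin, F. H\"ubler, and G. Lan, ``Can SGD handle heavy-tailed noise?'' arXiv:2508.04860, 2025.
\bibitem{moayedikia} A. Moayedikia, ``Dimension-free buffer bounds for compressed-momentum error feedback,'' arXiv:2611.25463, 2026.
\end{thebibliography}

\end{document}
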